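# Learning from Experience, Myopically: Sharp Limits on Index Strategies When Logit Shocks Are Large

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Zhang and Hauser (2015) propose that consumers learn about brands by following Whittle's index, and predict that myopic learning may suffice when utility shocks are large. We determine how much an index can add in that regime. We study their risk-neutral model with normal learning, i.i.d. logit shocks of common scale, and no time-varying observable shocks. Let ρ bound the ratio of each prior standard deviation to the shock scale, and measure loss per purchase in units of that scale.

Myopic learning loses at most min{ρ⁴, ρ²/2}, for every discount factor and any number of brands. In the worst case this is tight up to a constant. For ρ ≤ 1, the worst-case loss of Whittle's index also has order ρ⁴, and in particular markets it exceeds the myopic loss by an arbitrarily large factor. No index computed without reference to competing brands has a better order. An explicit index that uses each brand's initial market share attains order ρ⁶, uniformly in the discount factor and the number of brands. No index strategy improves on that order, even one designed for the market at hand.

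**Keywords:** *experiential learning, myopic learning, index strategies, logit shocks, restless bandits, lower bounds.*

## 1. Introduction and Motivation

Since Erdem and Keane (1996), marketing researchers have modeled consumers who try a brand today in order to choose better tomorrow. These models also contain utility shocks, which produce trials of their own. A shopper who picks up an unfamiliar coffee on a whim learns as much as one who picks it up by design. If whims are strong, little is left for deliberate exploration to do.

Lin, Zhang and Hauser (2015), henceforth LZH, show that the learning problem with shocks is indexable. In simulations with two brands they find that Whittle's index is nearly optimal, and that myopic learning does about as well once shocks are large. They explain the latter finding with a corollary on the shape of the index. They do not bound the utility that either strategy loses.

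Three questions follow. (1) How large must shocks be for myopia to suffice, and must they grow with patience or with the number of brands? (2) Does Whittle's index recover most of what myopia loses? (3) How much better could another index do?

We answer #1 with a bound that involves only the ratio ρ of quality uncertainty to shock scale. We answer #2 in the negative for the worst case. We answer #3 with matching upper and lower bounds for two classes of indices. Table 1 summarizes the results.

**Table 1.** Order of the worst-case loss per purchase (normal learning, logit shocks, ρ ≤ 1)

| Strategy | Order |
|---|---|
| No learning | ρ² |
| Myopic learning | ρ⁴ |
| Whittle's index | ρ⁴ |
| Best index computed without reference to other brands | ρ⁴ |
| Best index designed for the market | ρ⁶ |
| Current-share rule (not an index) | at most ρ⁶, and at most ρ⁸ if ρ² ≤ 1−δ |

The constants in the upper bounds do not depend on the discount factor δ, the number of brands, the prior means, or the noise in experience. The lower bounds hold for each fixed δ with three brands.

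Section 2 gives the model and §3 reviews earlier work. Sections 4 and 5 treat myopic learning and index strategies. Proofs are in the appendices.

## 2. The Learning Problem and Two Classes of Indices

We use the specification of LZH's synthetic-data analysis (their §6), with any number $J$ of brands and an infinite horizon. Brand $j$ has unknown mean quality $\theta_j$. Priors are independent and normal, possibly with zero variance. Buying $j$ at occasion $t=0,1,\dots$ gives utility $q_{jt}+\epsilon_{jt}$.

The quality draw $q_{jt}\sim N(\theta_j,\sigma_j^2)$, with $\sigma_j>0$, is seen after the purchase. All current shocks $\epsilon_{jt}$ are seen before it. They are i.i.d. Gumbel with mean zero, and we choose the unit of utility so that their scale is one. The discount factor is $\delta\in(0,1)$.

A *market* is a list of these primitives. It is a *ρ-market* if every prior variance is at most $\rho^2$.

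The state $s$ lists the posterior means $m_j$ and variances $v_j$. After $n$ more purchases of $j$, its variance is $v_j^{(n)}=v_j\sigma_j^2/(\sigma_j^2+nv_j)$. Write
$$d_j^{(n)}=v_j^{(n-1)}-v_j^{(n)},\qquad d_j=d_j^{(1)}.$$
The sequence $d_j^{(n)}$ is nonincreasing and sums to $v_j$. One purchase adds a $N(0,d_j)$ increment to $m_j$.

Let $V^\Pi(s)$ be the expected discounted utility of a strategy $\Pi$ before the current shocks are seen, and let $V^*$ be the optimum. The *loss* of $\Pi$ is
$$L^\Pi=(1-\delta)\,[V^*(s_0)-V^\Pi(s_0)].$$
Throughout, $T$ is an independent time with $\Pr(T=t)=(1-\delta)\delta^t$.

The *myopic* strategy $M$ maximizes $m_j+\epsilon_j$. Put
$$w_j=e^{m_j},\qquad W=\sum_j w_j,\qquad p_j=w_j/W,\qquad Z=\log W.$$
A myopic consumer buys $j$ with probability $p_j$, which we call the brand's *share*. Her expected current utility is $Z$. The *no-learning* strategy uses the prior means forever.

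An *index strategy* gives each brand a score $I_j(t,m_j,v_j,\epsilon_j)$ and buys the brand with the highest score, breaking ties in a fixed order. The functions $I_j$ may be designed with full knowledge of the market.

A *separable rule* assigns an index strategy to every market in such a way that $I_j$ does not depend on the other brands' primitives. It may depend on $j$, $J$, $\delta$ and brand $j$'s own primitives. Myopic learning and Whittle's index are both separable.

The symbols $C$ and $O(\cdot)$ involve only absolute constants.

## 3. Related Literatures

### 3.1. When Myopic Choice Performs Well

Woodroofe (1979) and Sarkar (1991) show that the myopic rule is asymptotically optimal, as discounting vanishes, in one-armed bandits with a covariate. Kannan et al. (2018) and Bastani et al. (2021) bound the regret of greedy algorithms when contexts are diverse. Raghavan et al. (2020) show that a batched greedy algorithm nearly matches the Bayesian regret of any algorithm, up to a multiplicative factor.

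These results concern regret relative to full information, which can have order $\rho^2$ per purchase here. We identify the much smaller gap to the Bayes-optimal strategy, at every discount factor.

### 3.2. Approximations for Small Uncertainty

The closest work is Cohen and Treetanthiploet (2022). They expand the value of an entropy-regularized bandit, which is equivalent to a bandit with logit shocks, for small posterior variance. Their framework also allows correlated arms. In our notation their exploration premium is
$$\frac{\delta}{1-\delta}\cdot\frac{p_j(1-p_j)d_j}{2},$$
so the role of market shares is already visible in their formula. Their Theorem 2.1 gives a loss of order $\rho^6$ with the discount factor, the number of arms and the signal noise held fixed. The premium depends on all brands' current states and diverges as $\delta\to1$.

Our bonus (1) reduces to theirs if every $d_j^{(n)}$ is replaced by $d_j$. It stays bounded as $\delta\to1$ and gives order $\rho^6$ uniformly, even when used as an index. With current shares and fixed $\delta$ it gives order $\rho^8$.

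### 3.3. Limits of Index Strategies

An index strategy is optimal without shocks (Gittins and Jones 1974). No index is optimal in all problems with switching costs (Banks and Sundaram 1994) or random availability (Dayanik et al. 2008). The index of Whittle (1988) can perform poorly in general indexable restless bandits (Ghosh et al. 2022). We know of no earlier matching bounds for classes of indices under large logit shocks.

## 4. Myopic Learning in the Presence of Logit Shocks

### 4.1. Patience and Variety Do Not Restore the Value of Foresight

**Proposition 1.** *(a) In every ρ-market, $L^M\le\min\{\rho^4,\rho^2/2\}$. The same bound holds for any independent priors and any quality distributions with means $\theta_j$, provided every posterior satisfies $\mathbb E\,e^{\lambda(\theta_j-m_j)}\le e^{\lambda^2\rho^2/2}$ for all real $\lambda$.*

*(b) There is an absolute $c>0$ such that, for every $\rho>0$, some ρ-market has $L^M\ge c\min\{\rho^4,\rho^2\}$.*

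The condition in (a) holds whenever each prior is supported on an interval of length $2\rho$. It therefore covers beta-Bernoulli learning.

One might expect the value of a trial to grow like $1/(1-\delta)$. But shocks would have supplied the same information eventually. An extra trial of brand $j$ only brings each later lesson forward by about $1/p_j$ occasions, and a lesson about $j$ is worth an amount of order $p_j$ per occasion. The two factors cancel. Lemma 2 in Appendix A makes this cancellation exact.

The bound also limits what purchase data can reveal.

**Corollary.** *A researcher observes independent consumers in a ρ-market. Each has mean qualities drawn from the prior and is followed through her own occasion $T$. The researcher sees choices and quality draws, but not shocks. If the expected total number of purchases is $N$, the two error probabilities of any test of myopic against optimal behavior sum to at least $1-\rho^2\sqrt{N/2}$.*

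### 4.2. The Exploration Bonus Depends on Market Share

Let $P_jf(s)$ be the expectation of $f$ after one purchase of $j$ in state $s$. The optimal consumer maximizes $m_j+b_j^*+\epsilon_j$, where $b_j^*=\delta(P_jV^*-V^*)$. Define
$$B_j(p_j,v_j)=\frac{1-p_j}{2}\sum_{n\ge1}x_j^n\,d_j^{(n)},\qquad x_j=\frac{\delta p_j}{1-\delta+\delta p_j}.\tag{1}$$
The sum is the variance that the consumer would expect to resolve before $T$ if the share stayed at $p_j$. Thus $0\le B_j\le\rho^2/2$. Let
$$\gamma(s)=\tfrac12\Big[\sum_jp_jB_j^2-\Big(\sum_jp_jB_j\Big)^2\Big].$$

**Proposition 2.** *In every ρ-market with $\rho\le1$,*
$$L^M=\mathbb E^M\gamma(s_T)+O(\rho^6)\le\rho^4/32+O(\rho^6).$$
*If also $\rho^2\le1-\delta$, then $b_j^*=B_j+O(\rho^4)$ at every state.*

To leading order, the value of foresight is half the variance of the bonuses across brands. The factor $1-p_j$ says that a dominant brand deserves almost no bonus, because the consumer will keep buying it whatever she learns.

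## 5. How Far Index Strategies Can Go

### 5.1. Two Barriers

A separable rule does not know a brand's share, and so misjudges its bonus by order $\rho^2$. An index designed for the market knows the initial shares. It still cannot follow the changes of order $\rho$ caused by experience with other brands, and so misjudges the bonus by order $\rho^3$. Loss is quadratic in these errors.

**Proposition 3.** *For every $\delta\in(0,1)$ there is $c(\delta)>0$ such that the following hold for all $\rho\in(0,1]$.*

*(a) Every separable rule loses at least $c(\delta)\rho^4$ in some three-brand ρ-market with discount factor $\delta$.*

*(b) There is a three-brand ρ-market with discount factor $\delta$ in which every index strategy loses at least $c(\delta)\rho^6$.*

The scores need not be additive, monotone or continuous. The proof uses only that the ranking of two brands ignores the third.

### 5.2. Whittle's Index Meets the First Barrier, as Myopia Does

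Whittle's index is the fixed reward $\lambda$, available at every occasion, that makes the consumer indifferent between taking it now and buying the brand now (LZH, §5.1).

**Proposition 4.** *(a) Whittle's index strategy loses at most $C\rho^4$ in every ρ-market with $\rho\le1$.*

*(b) For every $\delta\in(0,1)$, every $\Lambda>0$ and all sufficiently small $\rho$, there is a two-brand ρ-market with discount factor $\delta$ in which its loss exceeds $\Lambda L^M$.*

Part (a) supplies a guarantee for LZH's strategy, and by Proposition 3(a) no separable rule has a better order. Myopic learning, however, has the same order and requires no dynamic program. In (b) the uncertain brand is dominant, and Whittle's index gives it a bonus that it does not need.

### 5.3. One Number About the Market Meets the Second Barrier

The *initial-share index* is
$$I_j=m_j+B_j\big(p_j(s_0),v_j\big)+\epsilon_j.$$
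All it needs to know about other brands is the single number $W(s_0)$. The *current-share rule* uses $p_j(s_t)$ in place of $p_j(s_0)$, and so is not an index strategy.

**Proposition 5.** *In every ρ-market with $\rho\le1$, the initial-share index and the current-share rule each lose at most $C\rho^6$. If also $\rho^2\le1-\delta$, the current-share rule loses at most $C\rho^8$.*

With Proposition 3(b), this shows that the initial-share index has the best worst-case order of any index strategy.

## 6. Summary, Conclusions, and Future Research

LZH's prediction about myopia holds in a strong form. With logit shocks, the value of foresight is bounded by the fourth power of the ratio of quality uncertainty to shock scale, however patient the consumer and however many the brands. When that ratio is small, scoring brands in isolation improves the worst case by at most a constant factor. Knowledge of initial shares gains two further powers, and no index gains more.

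These are worst-case orders, and we have not optimized constants. They do not conflict with LZH's finding that Whittle's index outperforms myopia when shocks are small.

Our uniform bounds use the logit form. Extensions to random prices, brand-specific shock scales and risk aversion are open. We also do not know whether the current-share rule attains $\rho^8$ without the restriction $\rho^2\le1-\delta$.

## Appendix A. Two Identities

This appendix uses only the posterior condition in Proposition 1(a). Let $a_t$ be the brand bought at $t$, and define
$$\nabla_jf=P_jf-f,\qquad \bar\nabla f=\sum_jp_j\nabla_jf,\qquad \mathcal Rf(s_0)=\mathbb E^M\sum_{t\ge0}\delta^tf(s_t).$$

Call a measurable $f$ *admissible* if $|f|\le A\exp(A\sum_j|m_j|)$ for some $A$. Under any strategy, $m(t)$ is a conditional expectation of $\theta$. Jensen's inequality therefore bounds $\mathbb E|f(s_t)|$, uniformly in $t$, by an admissible function of $s_0$. So the discounted series below converge absolutely, and admissibility is preserved by products, $P_j$ and $\mathcal R$. Both $V^*$ and $V^M=\mathcal RZ$ are admissible.

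For admissible $U$, define the bonus, residual and regret by
$$b_j^U=\delta\nabla_jU,\qquad R^U=\log\sum_je^{m_j+b_j^U}-(1-\delta)U,$$
$$\ell_t^U=\max_j(m_j+b_j^U+\epsilon_{jt})-(m_{a_t}+b_{a_t}^U+\epsilon_{a_tt})\ge0.$$
The first lemma is the standard performance-difference identity (e.g., Kakade and Langford 2002).

**Lemma 1.** *For every strategy, $(1-\delta)(V^\Pi-U)(s_0)=\mathbb E^\Pi[R^U(s_T)-\ell_T^U]$.*

*Proof.* Telescoping $\delta^tU(s_t)$ gives
$$(V^\Pi-U)(s_0)=\mathbb E\sum_t\delta^t\big[m_{a_t}+\epsilon_{a_tt}+b^U_{a_t}-(1-\delta)U(s_t)\big].$$
Now use $\mathbb E\max_j(y_j+\epsilon_j)=\log\sum_je^{y_j}$. ∎

The Bellman equation says that $R^{V^*}=0$. Also, for any $U$, some strategy has $\ell^U\equiv0$. Writing $\ell^*=\ell^{V^*}$, we obtain
$$L^\Pi=\mathbb E^\Pi\ell_T^*,\tag{2}$$
$$\inf R^U\le(1-\delta)(V^*-U)\le\sup R^U,\qquad L^\Pi\le2\sup|R^U|+\mathbb E^\Pi\ell_T^U.\tag{3}$$

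For a probability vector $\pi$, let $g_\pi(y)=\log\sum_j\pi_je^{y_j}-\sum_j\pi_jy_j$. Hoeffding's lemma gives $0\le g_\pi(y)\le(\max y-\min y)^2/8$.

Suppose a strategy maximizes $m_j+\tilde b_j+\epsilon_j$, where $\tilde b$ does not depend on the current shocks, and let $\pi$ be its choice probabilities. The formula for the expected maximum gives
$$\mathbb E[\ell^U\mid s]=g_\pi(b^U-\tilde b).\tag{4}$$

If $U=\mathcal R(Z+f)$, then $(1-\delta)U=Z+f+\sum_jp_jb_j^U$, and so
$$R^U=g_p(b^U)-f.\tag{5}$$

The next lemma drives the uniform bounds. The commutation in its proof is the operator form of the classical embedding of an urn in independent continuous-time processes (Athreya and Karlin 1968).

**Lemma 2.** *Fix $j$ and let $H_t=w_j(s_t)/w_j(s_0)$. For admissible $f$,*
$$b_j^{\mathcal Rf}(s_0)=\mathbb E^M\sum_{t<T}\Big[H_t\,\nabla_jf(s_t)+(1-H_t)\,\bar\nabla f(s_t)\Big].\tag{6}$$

*Proof.* Let $\mathcal A_i=w_i(\delta P_i-1)$. For admissible $F$, the equation $\sum_i\mathcal A_iU=-F$ is equivalent to $U=F/W+\delta\sum_ip_iP_iU$. By iteration, its only admissible solution is $\mathcal R(F/W)$.

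Take $U=\mathcal Rf$, so that $F=Wf$. Each $\mathcal A_i$ involves only brand $i$'s state, so these operators commute. Hence $\sum_i\mathcal A_i(\mathcal A_jU)=-\mathcal A_j(Wf)$, and uniqueness gives
$$\mathcal A_jU=\mathcal R\big[\delta p_j\nabla_j(Wf)-(1-\delta)w_jf\big].$$
Write $\Delta_tf=f(s_{t+1})-f(s_t)$. Since $\Pr(T>t)=\delta^{t+1}$,
$$\mathcal A_jU(s_0)=\mathbb E\sum_{t<T}\mathbf 1\{a_t=j\}\Delta_t(Wf)-\mathbb E\,(w_jf)(s_T).$$

Expand the last term as a telescoping sum. When $a_t=j$, the quantity $W-w_j$ does not change. When $a_t\ne j$, the quantity $w_j$ does not change. Therefore
$$\mathcal A_jU(s_0)=-(w_jf)(s_0)+\mathbb E\sum_{t<T}\big[\mathbf 1\{a_t=j\}W(s_t)-w_j(s_t)\big]\Delta_tf.$$

Finally, $b_j^U=\mathcal A_jU/w_j+(1-\delta)U$, and $(1-\delta)U(s_0)=f(s_0)+\mathbb E\sum_{t<T}\Delta_tf$. Substituting, and conditioning each term on the history before $t$, gives (6). ∎

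## Appendix B. Proof of Proposition 1 and the Corollary

**Part (a).** Full information yields $\mathbb E\log\sum_je^{\theta_j}\le Z(s_0)+\rho^2/2$ per occasion. No learning yields $Z(s_0)$. Myopia yields at least $Z(s_0)$, because $\nabla_jZ\ge0$ by convexity. Both strategies thus lose at most $\rho^2/2$. It remains to prove $L^M\le\rho^4$ when $\rho^2\le1/2$.

Apply (6) with $f=Z$:
$$b_j^{V^M}(s_0)=\mathbb E\sum_{t<T}H_t\nabla_jZ+\mathbb E\sum_{t<T}\bar\nabla Z-\mathbb E\sum_{t<T}H_t\bar\nabla Z.$$
The middle sum does not depend on $j$.

For the first sum, $\log(1+y)\le y$ gives $\nabla_jZ\le\nabla_jw_j/W$. Thus $H_t\nabla_jZ(s_t)$ is at most the conditional mean of $H_{t+1}-H_t$. The first sum therefore lies between $0$ and $\mathbb EH_T-1\le e^{\rho^2/2}-1$.

For the third sum, let $D_t=\sum_{u\ge t}\bar\nabla Z(s_u)$. By Jensen's inequality,
$$\mathbb E[D_t\mid s_t]=\lim_{u\to\infty}\mathbb E[Z(s_u)-Z(s_t)\mid s_t]\le\rho^2/2.$$
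Hence $\mathbb ED_0^2\le2\,\mathbb E\sum_t\bar\nabla Z(s_t)D_t\le\rho^4/2$. Moreover, $H_t$ is at most the conditional mean of $e^{\theta_j-m_j(0)}$. By Cauchy–Schwarz,
$$0\le\mathbb E\sum_{t<T}H_t\bar\nabla Z\le\mathbb E\big[e^{\theta_j-m_j(0)}D_0\big]\le e^{\rho^2}\rho^2/\sqrt2.$$

The initial state was arbitrary. So at every state the bonuses $b_j^{V^M}$ lie in an interval of length
$$e^{\rho^2/2}-1+e^{\rho^2}\rho^2/\sqrt2\le2\rho^2.$$
Equations (3) and (5) and Hoeffding's lemma give $L^M\le\rho^4/2$.

**Part (b).** For $\rho\le1$, apply Proposition 3(a) with $\delta=1/2$; its proof does not use this part. The worst-case loss is nondecreasing in $\rho$, so only large $\rho$ remains.

Put $K=\rho^2/2\ge2$. Take one known brand of quality $0$ and $n$ new brands, each with prior $N(-K/2-\log n,\rho^2)$ and $\sigma_j=1$. Let $\delta=1-1/(Kn)$.

Since $W\ge1$, a myopic consumer buys an untried new brand with probability at most $e^{-K/2}$ per occasion. In expectation she tries at most $Kne^{-K/2}$ of them before $T$. Whether $j$ has been tried is independent of $\theta_j$, and $\mathbb Ee^{\theta_j}=e^{K/2}/n$. Also, $w_j$ is at most the posterior mean of $e^{\theta_j}$. Hence $\mathbb EW(s_T)\le2+K$, and
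$$(1-\delta)V^M=\mathbb EZ(s_T)\le\log(2+K).$$

Now consider a consumer who buys the untried new brand with the highest shock on each of the first $n$ occasions, and is myopic afterward. With $r$ such brands left, her expected utility is $-K/2-\log(n/r)$. The first phase therefore contributes at least $-(1-\delta)n(K/2+1)\ge-1$ to her normalized value.

One purchase resolves variance $d=\rho^4/(\rho^2+1)\ge2K-1$. By the law of large numbers, the new brands' total weight at occasion $n$ converges in probability to $e^{(d-K)/2}\ge e^{(K-1)/2}$. As $Z\ge0$, we have $\mathbb EZ(s_n)\ge K/2-1$ for large $n$. Since $\delta^n\ge1-1/K$, her normalized value is at least $K/2-3$. Thus
$$L^M\ge\rho^2/4-3-\log(2+\rho^2/2).\qquad∎$$

**The Corollary.** By (4), the myopic consumer's expected regret $\ell^*$ in a state is $g_p(b^*)$. This equals the Kullback–Leibler divergence of her choice probabilities from the optimal ones. Given the history and the choice, quality draws have the same law under both hypotheses. By the chain rule and (2), the divergence between the two laws of the data is $NL^M\le N\rho^4$. Pinsker's inequality finishes the proof. ∎

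## Appendix C. Proof of Proposition 2

From now on learning is normal and $\rho\le1$. All estimates hold at every state with variances at most $\rho^2$.

Call $\varphi$ a *weight* if it is a product of at most three factors taken from the $w_i$ and $p_i$.

**Lemma 3.** *For every weight $\varphi$ and brand $k$,*
$$\mathbb E^M\sup_t\varphi(s_t)\le C\varphi(s_0),\qquad \mathbb E^M\sum_{t\ge0}(\varphi\,p_kd_k)(s_t)\le C\rho^2\varphi(s_0).$$

*Proof.* Let $X(t)=m(t)-m(0)$ and $\bar X=\sum_ip_i(s_0)X_i$. By convexity, $p_i(s_t)/p_i(s_0)\le e^{X_i-\bar X}$. Hence $\varphi(s_t)/\varphi(s_0)\le e^{u\cdot X(t)}$ for a fixed vector $u$ with $\|u\|_1\le6$. Doob's $L^2$ inequality for the submartingale $e^{u\cdot X(t)/2}$ gives
$$\mathbb E\sup_te^{u\cdot X(t)}\le4\,\mathbb Ee^{u\cdot(\theta-m(0))}\le C.$$
For the second bound, replace the displayed factor $p_k$ by $\mathbf 1\{a_t=k\}$ inside the expectation. On every path, $\sum_t\mathbf 1\{a_t=k\}d_k(s_t)\le\rho^2$. ∎

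**Step 1: properties of $B_i$.** Let $S_k$ replace $v_k$ by $v_k^{(1)}$ and leave all means unchanged. From (1) and the monotonicity of $d_i^{(n)}$,
$$B_i=x_i\big[\tfrac12(1-p_i)d_i+S_iB_i\big],\qquad 0\le B_i-S_iB_i\le d_i/2.\tag{7}$$

Since $p\,\partial_px=x(1-x)$, the first two derivatives of $x^n$ in $\log p$ are $nx^n(1-x)$ and $n^2x^n(1-x)^2-nx^{n+1}(1-x)$. Both are bounded uniformly in $n$ and $x\in[0,1]$. Therefore
$$|(p\,\partial_p)^rB_i|\le C\rho^2\qquad(r=0,1,2).\tag{8}$$

Write $\partial_k=\partial/\partial m_k$. We have
$$\partial_k\log p_i=\mathbf 1\{i=k\}-p_k,\qquad \partial_k^2\log p_i=-p_k(1-p_k).\tag{9}$$

Shifting $m_k$ by $y$ multiplies a weight by at most $e^{3|y|}$. The increment of $m_k$ is $N(0,d_k)$ with $d_k\le1$. So Taylor's theorem gives the following, whenever $\Psi$ is a nonnegative combination of weights:
$$|\partial_k^2h|\le\Psi\text{ everywhere}\quad\Longrightarrow\quad|P_kh-S_kh|\le Cd_k\Psi.\tag{10}$$
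In the same way, $\partial_i^2Z=p_i(1-p_i)$ and $|\partial_i^4Z|\le Cp_i$ give
$$\nabla_iZ=\tfrac12p_i(1-p_i)d_i+O(\rho^2p_id_i).\tag{11}$$

**Step 2: the bonus of $V^M$.** Fix $i$ and $j$, and let $\varphi$ be $w_j$, $p_i$ or $w_jp_i$. We claim that
$$\mathbb E^M\sum_{t<T}(\varphi\nabla_iZ)(s_t)=\varphi(s_0)\big[B_i(s_0)+O(\rho^4)\big].\tag{12}$$

Put $h=\varphi B_i$ and $\chi_k=p_k+\mathbf 1\{k\in\{i,j\}\}$. By (8) and (9), $|\partial_k^2h|\le C\rho^2\varphi\chi_k$. Only $S_i$ changes $h$, so (7) gives
$$h-\delta\sum_kp_kS_kh=\varphi\big[(1-\delta+\delta p_i)B_i-\delta p_iS_iB_i\big]=\tfrac\delta2\,\varphi\,p_i(1-p_i)d_i.$$
Using (10) and (11),
$$h-\delta\sum_kp_kP_kh=\delta\varphi\nabla_iZ+O\Big(\rho^2\sum_k\varphi\chi_kp_kd_k\Big).$$

Apply $\mathcal R$. The left side becomes $h$, and the first term on the right becomes the left side of (12). By Lemma 3, the error contributes at most $C\rho^4\varphi\sum_k\chi_k\le3C\rho^4\varphi$. This proves (12).

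Substituting (12) into the three terms of (6) gives
$$b_j^{V^M}=B_j+\sum_ip_iB_i-\sum_ip_iB_i+O(\rho^4)=B_j+O(\rho^4).\tag{13}$$
The error does not grow with $J$, because the errors indexed by $i$ carry the factor $p_i$.

**Step 3: a correction.** By (7), $|S_k\gamma-\gamma|\le C\rho^2p_kd_k$. By (8) and (9),
$$|\partial_k^2\gamma|\le C\rho^4\sum_ip_i\big(p_k+\mathbf 1\{i=k\}\big)=2C\rho^4p_k.$$
With (10), these give $|\nabla_k\gamma|\le C\rho^2p_kd_k$. Lemmas 2 and 3 then yield
$$|b_j^{\mathcal R\gamma}|\le C\rho^2\,\mathbb E^M\sum_t\Big[H_tp_jd_j+(1+H_t)\sum_kp_k^2d_k\Big]=O(\rho^4).$$

For the rest of the paper, set $U=\mathcal R(Z+\gamma)$. For bounded $y$, $g_p(y)$ equals half the $p$-variance of $y$ plus $O(\max_j|y_j|^3)$. Combining this with (5) and (13),
$$b_j^U=B_j+O(\rho^4),\qquad R^U=g_p(b^U)-\gamma=O(\rho^6).\tag{14}$$

By (3), $(1-\delta)(V^*-U)=O(\rho^6)$ at every state. Since $(1-\delta)(U-V^M)(s_0)=\mathbb E^M\gamma(s_T)$, the formula for $L^M$ follows. The bound $\gamma\le\rho^4/32$ holds because $0\le B_j\le\rho^2/2$.

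Finally, $|b_j^*-b_j^U|\le2\sup|V^*-U|\le C\rho^6/(1-\delta)$. This is $O(\rho^4)$ when $\rho^2\le1-\delta$. ∎

## Appendix D. Proof of Proposition 3

Here $c$ denotes positive constants that depend only on $\delta$. A $\rho_0$-market is a ρ-market for every $\rho\ge\rho_0$. So it suffices to treat $\rho$ below a threshold that depends on $\delta$. In particular, assume $\rho^2\le1-\delta$ and, by Proposition 2, $|b_j^*|\le1$.

**The states.** Let brand 1 have mean $\mu\ge0$, variance $\rho^2$ and $\sigma_1=\rho$. Let brand 2 have known quality $0$. Let brand 3 have mean $y\in[-1,1]$ and any variance at most $\rho^2$. Call such a state $s(y)$.

Here $d_1^{(n)}=\rho^2/(n(n+1))$. So $B_2=0$ and $B_1=\rho^2G(p_1)$, where
$$G(p)=\frac{1-p}{2}\sum_{n\ge1}\frac{x(p)^n}{n(n+1)},\qquad p_1=\frac{e^\mu}{e^\mu+1+e^y}.$$
Since $x(p)\le\delta<1$, the function $G$ is continuously differentiable on $(0,1]$, and $G'(1)<0$. Fix $\mu=\mu(\delta)$ so large that $G(p_1)$ has derivative at least $c$ in $y$ on $[-1,1]$.

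Write $Q_j=m_j+b_j^*+\epsilon_j$. Then $Q_1-Q_2=\kappa(y)-(\epsilon_2-\epsilon_1)$, where $\kappa(y)=\mu+b_1^*-b_2^*$. By Proposition 2,
$$|\kappa(y)-\kappa(y')|\ge c\rho^2|y-y'|-C\rho^4.\tag{15}$$

**One ranking cannot serve two states.** Suppose an index strategy ranks brands 1 and 2 by the same function of $(\epsilon_1,\epsilon_2)$ at $s(y)$ and at $s(y')$. Let $\ell(y)$ and $\ell(y')$ be its expected regrets $\ell^*$ at these states. We claim that
$$\ell(y)+\ell(y')\ge c\,\eta^2,\qquad\text{where }\eta=|\kappa(y)-\kappa(y')|\le4.\tag{16}$$

Consider the event that $\epsilon_1\in[0,1]$, $\epsilon_3\le-5$, and $\epsilon_2-\epsilon_1$ lies in the middle third of the interval between $\kappa(y)$ and $\kappa(y')$. It has probability at least $c\eta$, since the Gumbel density is bounded below on compact sets.

On this event, $Q_1\ge Q_3+2$ in both states. Hence brand 1 is best by at least $\eta/3$ in one state, and brand 2 is best by at least $\eta/3$ in the other. Whichever of the two is ranked lower is bought in neither state. The two regrets thus sum to at least $\eta/3$, which proves (16).

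**Part (a).** Take the two markets that start at $s(0)$ and $s(1)$, with brand 3 known. A separable rule gives brands 1 and 2 the same scores in both. By (15) and (16), its expected regret at $t=0$ is at least $c\rho^4$ in one of them. By (2), its loss there is at least $(1-\delta)c\rho^4$.

**Part (b).** Start at $s(0)$, and give brand 3 variance $\rho^2$ and $\sigma_3=\rho$. At $t=0$, $Q_3$ exceeds both other values by at least one with probability at least some $\alpha=\alpha(\delta)>0$. A strategy that buys brand 3 with probability below $\alpha/2$ therefore loses at least $(1-\delta)\alpha/2$.

Otherwise, brand 3 is bought at $t=0$ with probability at least $\alpha/2$. Conditional on this, the state at $t=1$ is $s(y)$ with $y\sim N(0,\rho^2/2)$. The scores of brands 1 and 2 do not depend on $y$. By (15) and (16), for small $\rho$,
$$\ell(y)+\ell(y-\rho)\ge c\rho^6\qquad(0\le y\le\rho).$$
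The density of $y$ is at least $c/\rho$ on $[-\rho,\rho]$, so $\mathbb E\,\ell(y)\ge c\rho^6$. By (2), the loss is at least $(1-\delta)\delta(\alpha/2)c\rho^6$. ∎

The same market gives the lower bound in the first row of Table 1. By (13), no learning loses at least $(1-\delta)V^M-Z=\sum_jp_jb_j^{V^M}\ge c\rho^2$.

## Appendix E. Proof of Proposition 4

**The index.** Consider one brand against a fixed reward $\lambda$. Let $\bar V(s,\lambda)$ be the value before the shock is seen. Put
$$\Phi=(1-\delta)\bar V-\lambda,\qquad\beta=\delta/(1-\delta),\qquad\psi(y)=\mathbb E(\epsilon-y)^+.$$
The Bellman equation reads
$$\Phi=\psi\big(\lambda-m-\beta(P\Phi-\Phi)\big).$$
The consumer is indifferent when the current shock equals the argument of $\psi$. Write Whittle's index as $I=m+\epsilon+\omega$. Then
$$\Phi(s,I)=\psi(\epsilon),\qquad\omega=\beta\,[P\Phi(s,I)-\psi(\epsilon)].\tag{17}$$

Comparison with no learning and with full information gives the first two inequalities in
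$$\psi(\lambda-m)\le\Phi(s,\lambda)\le\mathbb E\psi(\lambda-\theta)\le\psi(\lambda-m-v/2).\tag{18}$$
The third is Jensen's inequality. Indeed, the shock has distribution function $\exp(-\zeta e^{-y})$ for a constant $\zeta>0$, so
$$\psi(-\log u)=\int_0^u\frac{1-e^{-\zeta z}}{z}\,dz,$$
which is concave in $u$. Since $\psi$ is strictly decreasing, (17) and (18) imply $0\le\omega\le v/2$.

**Part (a).** By (14), each Whittle score is within $C\rho^2$ of $m_j+b_j^U+\epsilon_j$. Put $\eta=2C\rho^2$. Then $\ell^U\le\eta$, and $\ell^U=0$ unless the two largest values of $m_j+b_j^U+\epsilon_j$ are within $\eta$ of each other.

Let $\pi_j$ be the probability that brand $j$ has the largest such value. It leads by more than $\eta$ with probability
$$\frac{\pi_je^{-\eta}}{\pi_je^{-\eta}+1-\pi_j}\ge\pi_je^{-\eta}.$$
So a near tie has probability at most $1-e^{-\eta}\le\eta$, and $\mathbb E\ell^U_T\le\eta^2$. Now apply (3) and (14).

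**Part (b).** Let brand 1 have variance $\rho^2$, $\sigma_1=\rho$ and initial share $p\ge1/2$. Let brand 2 be known, so that its bonus $\omega$ is zero. At every state, $\gamma=p_1p_2B_1^2/2\le p_2^3\rho^4/8$. Proposition 2 and Lemma 3 give
$$L^M\le C(1-p)^3\rho^4+C\rho^6.$$

Let $\xi\sim N(0,\rho^2/2)$ be the first increment of $m_1$. The function $\psi$ is 1-Lipschitz, so (17) and (18) give, at the initial state,
$$\omega\ge\beta\,[\mathbb E\psi(\epsilon_1+\omega-\xi)-\psi(\epsilon_1)]\ge\beta\,[\mathbb E\psi(\epsilon_1-\xi)-\psi(\epsilon_1)-\omega].$$
Thus $\omega\ge\delta[\mathbb E\psi(\epsilon_1-\xi)-\psi(\epsilon_1)]$. As $\psi''$ is the Gumbel density, there is $c_0=c_0(\delta)\in(0,1/3)$ such that $\omega\ge3c_0\rho^2$ whenever $\epsilon_1\in[0,1]$.

If $1-p\le c_0$ and $\rho$ is small, Proposition 2 gives $b_1^*-b_2^*\le c_0\rho^2$ at the initial state. Consider the event
$$\epsilon_1\in[0,1],\qquad 2c_0\rho^2<\epsilon_2-\epsilon_1-\log\frac p{1-p}<3c_0\rho^2.$$
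On this event Whittle's strategy buys brand 1, with regret at least $c_0\rho^2$. The Gumbel density at $z\ge0$ is at least a constant times $e^{-z}$, so the event has probability at least $c(1-p)\rho^2$.

By (2), Whittle's loss is at least $c'(1-p)\rho^4$, where $c'>0$ depends only on $\delta$. Choose $p$ close enough to one and then $\rho$ small enough. ∎

## Appendix F. Proof of Proposition 5

Both strategies add to $m_j+\epsilon_j$ a bonus $\tilde b_j\in[0,1/2]$ that does not depend on the current shocks. Their choice probabilities therefore satisfy $\pi_j\le Cp_j$. For bounded $y$,
$$g_\pi(y)\le\sum_j\pi_j(e^{y_j}-1-y_j)\le C\sum_jp_jy_j^2.\tag{19}$$

For the current-share rule, $b^U-\tilde b=O(\rho^4)$ by (14). Equations (3), (4), (14) and (19) give a loss of $O(\rho^6)$. If $\rho^2\le1-\delta$, then $b^*-\tilde b=O(\rho^4)$ by Proposition 2, and (2), (4) and (19) give $O(\rho^8)$.

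For the initial-share index, (8) and (14) give
$$|b_j^U-\tilde b_j|\le C\rho^4+C\rho^2\Big|\log\frac{p_j(s_t)}{p_j(s_0)}\Big|.$$
Put $X=m(T)-m(0)$, $\bar X=\sum_ip_i(s_0)X_i$ and $Y=Z(s_T)-Z(s_0)$. Then $p_j(s_T)=p_j(s_0)e^{X_j-Y}$. By (3), (4) and (19), the loss is at most
$$C\rho^6+C\rho^4\sum_jp_j(s_0)\,\mathbb E\big[e^{X_j-Y}(X_j-Y)^2\big].$$

The vector $X$ is a conditional expectation of $\theta-m(0)$. Hence $\|X_i\|_8\le C\rho$, $\|e^{|X_i|}\|_8\le C$ and $\|e^{X_j-\bar X}\|_2\le C$. Also
$$\bar X\le Y\le\sum_ip_i(s_0)(e^{X_i}-1),$$
so $\|Y\|_4\le C\rho$. By Cauchy–Schwarz, each expectation in the loss bound is at most
$$\|e^{X_j-\bar X}\|_2\,\|X_j-Y\|_4^2\le C\rho^2.$$
The loss is therefore $O(\rho^6)$. ∎
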